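# CHANGE POINTS THAT REACT WITH A LAG IN A MULTI-ARMED BANDIT RECOMMENDATION SYSTEM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Recommendations can trigger the very changes in user behavior that a recommendation system must detect. We study piecewise-stationary bandits with $K$ arms, $T\ge K$ rounds, rewards in $[0,1]$ and an unknown number $M$ of segments, where change points react to past actions and rewards after a lag. If every lag is at least $D\ge2$, the smallest $A$ for which one policy has regret at most $A\sqrt{MKT}$ for all $M$ is
$$1+\min\Big\{(T/D)^{1/10},\ \big(T/(KD)\big)^{1/6}\Big\},$$
up to factors polylogarithmic in $T$. Up to such factors, not knowing $M$ is therefore free exactly when $D\ge T/K$. To the same precision, we determine the trade-off between stationary regret and regret under changes, for each given $M$ and each mixture of lags.

## References Cited

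1. Cao, Wen, Kveton. US Patent 10,878,451 B2, 2020.
2. Auer, Cesa-Bianchi, Freund, Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.
3. Zhou, Wang, Varshney, Lim. A near-optimal change-detection based algorithm for piecewise-stationary combinatorial semi-bandits. arXiv:1908.10402.
4. Auer, Gajane, Ortner. Adaptively tracking the best bandit arm with an unknown number of distribution changes. COLT 2019.
5. Wei, Luo. Non-stationary reinforcement learning without prior knowledge. COLT 2021.
6. Zhang. Toward optimal switching regret for multi-armed bandits with oblivious adversary. arXiv:2609.13547.
7. Marinov, Zimmert. The Pareto frontier of model selection for general contextual bandits. NeurIPS 2021.
8. Qian, Wei. Achieving optimal static and dynamic regret simultaneously in bandits with deterministic losses. arXiv:2602.07418.
9. Abe, Long. Associative reinforcement learning using linear probabilistic concepts. ICML 1999.
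10. Foster, Rakhlin. Beyond UCB. ICML 2020.
11. Foster, Krishnamurthy, Luo. Model selection for contextual bandits. NeurIPS 2019.
12. Rásonyi, Schachermayer, Warnung. Hiding a drift. arXiv:0802.1152.
13. Freedman. On tail probabilities for martingales. Ann. Probab., 1975.

## BACKGROUND

A recommendation system treats items as arms and clicks as rewards. Click rates tend to hold steady for a while and then shift. Cao, Wen and Kveton [1] handle this by monitoring the arms and resetting after a detected change. Their M-UCB algorithm has regret $O(\sqrt{MKT\log T})$ when the changes are large and well separated and its exploration is tuned to $M$. No policy can improve on the order $\min\{T,\sqrt{MKT}\}$ [2, 3].

Later algorithms attain $\tilde O(\sqrt{MKT})$ without those conditions and without knowing $M$ [4, 5]. Zhang [6] extended this to arbitrary oblivious reward sequences. All of these guarantees concern changes that are fixed before play begins. Claims 10 and 16 of [1], however, concern change points caused by the recommendations themselves.

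The closest results on such changes are negative. Marinov and Zimmert [7], and Qian and Wei [8], show that an adaptive adversary prevents a policy from being optimal against fixed and switching comparators at once. Their adversaries react in the very next round. Their results also require the policy to compete with the best fixed arm while the environment changes, which the guarantees of [4, 5] do not promise.

A user population or a competitor takes time to react. This leaves a basic question about change detection: how slow must the reaction be for the guarantees to survive, and what is lost when it is faster?

## SUMMARY

The lag of a change point is the number of rounds by which its time is fixed in advance. Up to polylogarithmic factors, we prove the following.

- **Threshold.** If all lags are at least $T/K$, a policy that knows only $K$ and $T$ has regret $\sqrt{MKT}$. This holds even if the new reward distributions are chosen adaptively at the last moment.
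- **Price below the threshold.** For every minimum lag $D\ge2$, the price of not knowing $M$ is the one in the abstract. With two arms, even a lag of $T^{0.99}$ forces a polynomial loss.
- **Mixed lags.** For given $M$ and any mixture of lags, one formula describes the optimal trade-off with stationary regret. A policy attains it without knowing the lags. A version that also does not know $M$ loses an additive $K\sqrt{MT}$, which leaves the order unchanged for fixed $K$.

## DETAILED DESCRIPTION

### Overview

Confirming an improvement of size $x$ takes about $x^{-2}$ pulls. If this is less than the lag, a burst of pulls exposes the improvement before it can be withdrawn. Improvements below $\sqrt{K/T}$ do not matter, which explains the threshold $T/K$. Improvements too small to show in one burst still leave a positive correlation within bursts, and the algorithm pools this evidence.

The algorithm borrows monitoring and resetting from [1], tests at many time scales from [4, 5], and inverse-gap sampling from [9, 10]. Selecting a model from an estimated squared error appears in [11]. Doubling a rate on evidence from auxiliary tests appears in [6].

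The lower bound hides an arm's fluctuations by cancelling their posterior mean. The cancellation uses a cascade of larger, rarer and shorter fluctuations. Hiding a drift by adaptive control has a continuous-time precedent in [12]. Here the control must also use few changes and act with a delay.

### Terms

Throughout, $2\le K\le T$, $L=\lceil\log_2T\rceil+3$ and $h=4\sqrt L$. The notation $O(\cdot)$ hides absolute constants. The symbols $\lesssim$, $\gtrsim$ and $\approx$ also hide an absolute power of $L$.

### Piecewise-Stationary Bandit with Reaction Lags

In round $t$ the policy pulls arm $A_t$. It receives a reward $X_t\in[0,1]$, drawn afresh from that arm's current distribution. Let $\mu_{k,t}$ be the mean of arm $k$ and let $\mu_t^*=\max_k\mu_{k,t}$. The regret is
$$\mathcal R=\mathbb E\sum_{t=1}^T(\mu^*_t-\mu_{A_t,t}).$$

The environment may randomize, and it sees all past actions and rewards. After round $t$ it may irrevocably **book** round $t+d$ as a change point, which then has **lag** $d\ge1$. Change points booked before play have lag $T$ by convention. Just before a booked round, the environment may replace any of the distributions, using the whole history. At other times they stay fixed.

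A **lag profile** is a nondecreasing function $N:\{1,\dots,T\}\to\{0,1,\dots\}$. An environment obeys $N$ if, for each $d$, it never books more than $N(d)$ change points of lag at most $d$. It then has at most $M=1+N(T)$ segments. Set $N(0)=0$. If all lags are at least $D$, the profile is $N(d)=(M-1)\mathbf 1\{d\ge D\}$.

The bounds use the functions $\Psi_1=T$ and
$$\Psi_d(C,m)=T\min\Big\{\frac1{\sqrt d},\ \Big(\frac{K^2}{Cd}\Big)^{1/3}+\frac{mK^2}{C}\Big\}\qquad(d\ge2).$$
Write $\Psi_d(C)=\Psi_d(C,0)$. Then
$$\Psi_d(C,1)\le2\Psi_d(C).\tag{1}$$
Indeed, if $K^2/C\le d^{-1/2}$, then $K^2/C\le(K^2/(Cd))^{1/3}$. Otherwise both functions equal $T/\sqrt d$.

### Sequential Change Point Detection

The detector compares an arm with a reference value $a\in[0,1]$.

> **Algorithm 1.** Block$(n,k,a)$
>
> 1. Pull arm $k$ up to $n$ times. Let $R_j$ be the $j$th reward minus $a$, and let $S_j=R_1+\dots+R_j$.
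> 2. As soon as $|S_j|\ge h\sqrt n$, **exit** and return $Y=1$. The exit is upward if $S_j>0$.
> 3. If there is no exit, return $Y=(S_n^2-\sum_jR_j^2)/n$.

The score always satisfies $-1\le Y\le h^2$.

**Lemma 1.** *Let $2\le n\le2^L$, and let the rewards be i.i.d. with mean $a+e$. Then*
$$\tfrac12\min\{ne^2,1\}-T^{-2}\le\mathbb EY\le4\min\{ne^2,h^2\}+T^{-2}.$$
*If $e\sqrt n\ge2h$, the block exits upward with probability at least $1/2$.*

*Proof.* Draw all $n$ rewards and put $U=(S_n^2-\sum_jR_j^2)/n\in[-1,n]$. Then $\mathbb EU=(n-1)e^2$. By Hoeffding's maximal inequality, $\max_j|S_j-je|<h\sqrt n/2$ except with probability $2e^{-8L}$. This gives the last claim.

If $|e|\sqrt n\le h/2$, it also shows that $Y=U$ except with that probability, so $|\mathbb EY-\mathbb EU|\le T^{-2}$. Both bounds follow.

If $|e|\sqrt n>h/2\ge4$, the upper bound follows from $Y\le h^2$. Moreover, $|S_n|\ge2\sqrt n$ with probability at least $3/4$, and then $Y\ge1$. Hence $\mathbb EY\ge1/2$. ∎

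### Audited Monitoring Algorithm

The input is a nondecreasing function $F$ with $F(m)\ge\sqrt{mKT}$. It specifies how much regret may be spent on exploration once there is evidence of $m$ segments.

**Phases and epochs.** Phases are indexed by $m=1,2,4,\dots$, and phase $m$ uses $\rho=F(m)/T$. Its **levels** are the numbers $x\in\{1/2,1/4,\dots\}$ with $x\ge\rho$. Put $q_x=\rho/(3Kx)$. Each phase is divided into epochs. When an epoch ends, its observations are forgotten and all running blocks are dropped.

**Windows.** A window is a run of $j$ consecutive pulls of one arm within the current epoch. Its endpoints are its average reward plus and minus $h/(2\sqrt j)$. Let $a_k$ be the minimum of $1$ and all upper endpoints of windows of arm $k$, and let $b=\max_ka_k$. These quantities never increase within an epoch. Define
$$p_k=\frac{\rho}{K(\rho+b-a_k)},\tag{2}$$
except that one maximizer of $a_k$ also receives all the remaining probability.

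**Lanes.** There is a lane for each $n=2,4,\dots,2^L$. Each cycle of $2L$ rounds gives two consecutive rounds to each lane, in a fixed order. Lane $n$ groups its own rounds into slots of $n$. Its slots start $nL$ rounds apart, and each spans $\sigma_n=(n-2)L+2$ rounds.

> **Algorithm 2.** Audited Monitoring$(K,T,F)$
>
> Start with $m=1$ and all scores $Z_{n,x}=0$. In a round belonging to lane $n$:
>
> 1. If a slot starts, draw $k\sim p$ and start Block$(n,k,a_k)$.
> 2. If the lane has a running block, make its next pull. Otherwise the round is **free**: pull an arm drawn from $p$. Update the windows with the reward.
> 3. If the block returns $Y$, add $vY$ to $Z_{n,x}$ for every level $x$. Here $v=\min\{1,q_x/p_k\}$, with $p_k$ taken at the start of the block.
> 4. If the block exits upward, or a window of some arm $k$ has lower endpoint above $a_k$, declare a **reset** and end the epoch.
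> 5. If this phase has had $2m$ resets, or some $Z_{n,x}\ge\kappa L^2\big(mK+\sqrt{Kq_xT/n}\big)$, end the phase and the epoch. Double $m$ and set all scores to zero.

Here $\kappa$ is a sufficiently large absolute constant. Scores survive resets within a phase.

### Regret Bound

**Theorem 1.** *In every environment obeying the profile $N$, Algorithm 2 satisfies*
$$\mathcal R\lesssim F(M)+\max_{1\le m\le M}\ \max_{1\le d\le T}\ \min\Big\{\frac{N(d)KT}{F(m)},\ \Psi_d(F(m),m)\Big\}.$$

The first term pays for exploration and estimation. The second pays for improvements that are withdrawn before they are found. Each reactive change can cost $KT/F(m)$, but changes of lag $d$ cannot hide more than $\Psi_d$ in total.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Suppose a policy has regret at most $C$ in every stationary environment, where $C\ge1$. For all integers $1\le D\le T$ and $B\ge1$, some environment with at most $B$ change points, all of lag $D$, gives*
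$$C+\mathcal R\ge cL^{-4}\min\{BKT/C,\ \Psi_D(C)\}.$$
*This environment fixes the new distributions at the time of booking.*

We also use the known bound that some environment with at most $M$ segments, fixed before play, forces regret $\Omega(\min\{T,\sqrt{MKT}\})$. It comes from applying the stationary bound of [2] to independent stretches of time; see [3].

Let $A^*(K,T,D)$ be the infimum of all $A$ for which one policy has regret at most $A\sqrt{MKT}$, for every $M$, in every environment with at most $M$ segments and all lags at least $D$.

**Corollary 2.1.** *For $2\le D\le T$,*
$$A^*(K,T,D)\approx1+\min\Big\{(T/D)^{1/10},\ \big(T/(KD)\big)^{1/6}\Big\}.$$
*If $D\ge T/K$, the choice $F(m)=\sqrt{mKT}$ gives $\mathcal R\lesssim\sqrt{MKT}$.*

*Proof.* Take $F(m)=A\sqrt{mKT}$ with $A\ge1$. Bound the minimum in Theorem 1 by the geometric mean of its entries. This gives
$$\frac{\mathcal R}{\sqrt{MKT}}\lesssim A+\max_m\sqrt{\frac{\Psi_D(F(m),m)}{F(m)}},$$
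where
$$\frac{\Psi_D(F(m),m)}{F(m)}\le\min\Big\{\frac1A\sqrt{\frac T{KD}},\ \Big(\frac T{A^4D}\Big)^{1/3}+\frac K{A^2}\Big\}.$$
The first entry is at most $A^2$ when $A=\max\{1,(T/(KD))^{1/6}\}$. If $(T/D)^{1/10}\le(T/(KD))^{1/6}$, then $T/D\ge K^{5/2}$. In that case $A=(T/D)^{1/10}$ satisfies $A^4\ge K$, and the second entry is at most $2A^2$. This proves the upper bounds.

Conversely, suppose a policy has ratio $A$. The stationary lower bound lets us assume $A\ge1$, at the cost of a constant factor. Put $C=A\sqrt{KT}$, $\Psi=\Psi_D(C)$ and $B=\lceil\Psi C/(KT)\rceil$. Theorem 2 gives
$$\Psi\lesssim C+A\sqrt{(B+1)KT}\lesssim C+A\sqrt{\Psi C}.$$
Therefore
$$A^2\gtrsim\frac\Psi C=\min\Big\{\frac1A\sqrt{\frac T{KD}},\ \Big(\frac T{A^4D}\Big)^{1/3}\Big\},$$
which is the lower bound. ∎

**Corollary 2.2.** *For $\sqrt{KT}\le C\le T$ and a profile $N$ with $M=1+N(T)$, put*
$$\Phi(C,N)=\min\Big\{T,\ C+\sqrt{MKT}+\max_d\min\Big\{\frac{N(d)KT}C,\ \Psi_d(C)\Big\}\Big\}.$$

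*(a) Every policy with stationary regret at most $C$ has $C+\mathcal R\gtrsim\Phi(C,N)$ in some environment obeying $N$.*

*(b) A policy depending only on $K,T,C,M$ has stationary regret $\lesssim C$, and regret $\lesssim\Phi(C,N)$ under every profile with this $M$.*

*(c) A policy depending only on $K,T,C$ has stationary regret $\lesssim C$, and regret $\lesssim\Phi(C,N)+K\sqrt{MT}$ under every profile.*

*Proof.* For (a), combine the known lower bound with Theorem 2, taking $D=d$ and $B=N(d)$ whenever $N(d)\ge1$.

For (b), take $F(1)=C$ and $F(m)=C+\sqrt{\max\{m,M\}KT}$ for $m\ge2$. Inequality (1) handles the term $m=1$ of Theorem 1. The other terms are at most $MKT/F(m)\le\sqrt{MKT}$.

For (c), take $F(m)=C+\sqrt{mKT}$. Since $\Psi_d(F(m),m)\le\Psi_d(C)+mK^2T/F(m)$, the extra cost is at most $\min\{M,mK\}KT/F(m)\le K\sqrt{MT}$. ∎

**Remark 1.** Theorem 1 allows the new distributions to be chosen at the last moment, while Theorem 2 fixes them at booking. The rates above therefore depend only on how quickly the *times* of the changes can react.

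### Proof of Theorem 1

Assume $M\le T$, since otherwise the bound is trivial. A subscript $t$ denotes a value at the start of round $t$. The *past* of a round includes the environment's random seed.

Let $k_t^*$ be the best arm of smallest index, and put $e_t^*=\mu_t^*-a_{k_t^*,t}$. For a phase $m$ and one of its levels $x$, define
$$I_{m,x}=\{t\text{ in phase }m:\ b_t<\mu_t^*,\ \ x<e_t^*\le2x\}.$$

A block **meets** a change point that falls within the span of its slot, after the first round. That change point is **foreseen** if it was booked before the block started. For given $(m,x)$, a block is **marked** if it starts in $I_{m,x}$ and meets no foreseen change point. The past at its start determines whether a block is marked.

Generate the reward of each round by applying a quantile function to an independent uniform variable. The **ideal copy** of a block uses the same arm, reference value and uniform variables. It keeps the arm's distribution frozen at its starting value and is never dropped, running past round $T$ if necessary. Call its score $Y^\circ$.

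Given the past and the arm, Lemma 1 applies to the ideal copy. A block agrees with its copy unless it meets a change point or is dropped. A block cut off by the horizon counts as dropped, and dropped blocks have score zero.

**Step 0: concentration.** The following statements hold together with probability $1-O(1/T)$.

**(E1)** Over every run of $j$ consecutive pulls of an arm, and over the first $j$ pulls of every block, $|\sum(X_t-\mu_{A_t,t})|\le h\sqrt j/2$.

The remaining statements hold for every phase $m\le M$, lane $n$ and level $x$. Write $q=q_x$, and let sums run over the blocks of lane $n$ started so far in that phase.

**(E2)** The sum $\sum vY^\circ$ is within $O(L^2(1+\sqrt{KqT/n}))$ of both $\sum\mathbb E[vY^\circ\mid\text{past}]$ and $\sum v\,\mathbb E[Y^\circ\mid\text{past, arm}]$.

**(E3)** The number of marked blocks whose copies exit upward is at least half the sum of the conditional probabilities of these events, minus $8L$.

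**(E4)** The sum of $v$ over blocks that meet a foreseen change point is at most $2MKq+8L$.

Statement (E1) is the Azuma–Hoeffding inequality. For the others, note that $0\le v\le1$ and $\mathbb E[v\mid\text{past}]\le Kq\le1$.

Freedman's inequality [13] applies to a martingale with increments bounded by $\beta$ and total conditional variance at most $W$. It says that the martingale stays within $\sqrt{2W\lambda}+2\beta\lambda$ of zero, except with probability $2e^{-\lambda}$. Taking $\beta=2h^2$, $W=h^4Kq(T/n+1)$ and $\lambda=8L$ gives (E2).

For $\xi\in[0,1]$ we have $\mathbb Ee^{-\xi}\le e^{-\mathbb E\xi/2}$ and $\mathbb Ee^{\xi}\le e^{2\mathbb E\xi}$. The resulting supermartingales give (E3) and (E4), since at most $M$ blocks of a lane meet change points.

There are $O(T^3+L^3)$ statements, each failing with probability $O(e^{-8L})$. Their failure adds $O(1)$ to the regret. All pathwise bounds below assume that they hold.

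**Step 1: $m$ never exceeds $M$.** For the moment, stop the game if $m$ is about to exceed $M$.

In an epoch with constant distributions, (E1) shows that $a_k\ge\mu_k$, that every lower endpoint is at most $\mu_k$, and that no block exits upward. So each reset requires a change point within its epoch, and there are at most $M-1$ resets. Call the intersection of an epoch and a segment a **piece**. There are at most $2M-1+\log_2M\le3M$ pieces.

Suppose arm $k$ has been pulled $\ell\ge1$ times in the current piece. These pulls form a window. Since there has been no reset, $a_k$ lies between its endpoints. By (E1),
$$|\mu_{k,t}-a_{k,t}|\le h/\sqrt\ell.\tag{3}$$

For a block, let $e=\mu_k-a_k$ and $\ell$ be taken at its start, and let $\tau$ be its number of pulls. Call it **ordinary** if it runs within one piece, is not dropped, and has $\tau\le\ell$.

Each lane has $O(MKL)$ other blocks. At most one is running at the end of each piece. Also, a block with $\tau>\ell$ more than doubles $\ell$, which can happen at most $L$ times per arm and piece.

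For an ordinary block, (3) gives $\tau e^2\le h^2\tau/\ell\le2h^2\ln((\ell+\tau)/\ell)$. These logarithms sum to at most $\ln T$ for each lane, arm and piece. Thus in each lane
$$\sum_{\text{ordinary}}\tau e^2=O(MKL^2).\tag{4}$$
By (3) and $|e|\le1$, the same bound holds for the sum of $e^2$ over free rounds.

An ordinary block also satisfies $\min\{ne^2,h^2\}\le4\tau e^2$. This is clear if $\tau=n$. Otherwise it exits, so (E1) gives $\tau|e|\ge h\sqrt n/2$ and hence $\tau e^2\ge h^2/4$. Including the other blocks, we obtain $\sum\min\{ne^2,h^2\}=O(MKL^2)$ in each lane.

Only $O(M)$ blocks of a lane differ from their copies. Lemma 1 and (E2) now give
$$Z_{n,x}\le O\Big(L^2\big(MK+\sqrt{Kq_xT/n}\big)\Big).$$
If $2m>M$ and $\kappa$ is large enough, neither condition in line 5 can hold. So the game is never stopped, and all the bounds of this step hold through round $T$.

**Step 2: decomposition.** Suppose arm $k$ is pulled in round $t$ and was drawn in round $u$. For a free round, $u=t$. Both rounds belong to one epoch, so $b_u\ge b_t$ and
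$$\mu_t^*-\mu_{k,t}\le(\mu_t^*-b_t)_++(b_u-a_{k,u})+(a_{k,u}-\mu_{k,t}).\tag{5}$$

By (2), the middle term is nonnegative and has conditional mean at most $\rho$ at each draw. Charge a block for all rounds of its slot up to round $T$. Blocks and free rounds in phases $m\le M$ then contribute at most $2F(M)$ in expectation.

For ordinary blocks and free rounds, the last term sums to $\lesssim\sqrt{MKT}$, by (4) and Cauchy–Schwarz. Any other block contributes at most $|S_\tau|+h\sqrt\tau/2\le2h\sqrt n$. Lane $n$ has at most $\min\{O(MKL),\,T/n+1\}$ of these, so they also contribute $\lesssim\sqrt{MKT}$.

It remains to bound the first term. Fix a phase $m$, and put $C=F(m)=\rho T$ and $x_0=\max\{\rho,\sqrt{MK/T}\}$. Since $\mu_t^*-b_t\le e_t^*$, rounds with $e_t^*\le2x_0$ contribute at most $2F(M)$. There are at most $L$ phases and $L$ levels. It therefore suffices to bound $x|I_{m,x}|$ for one level $x\ge x_0$.

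**Step 3: undetected improvements.** Write $I=I_{m,x}$ and $q=q_x$. We claim that for every $D\in\{1,\dots,T\}$, with $s=N(D-1)$,
$$x|I|\lesssim F(M)+sKT/C+\Psi_D(C,m).\tag{6}$$
This is trivial for $D=1$, so let $D\ge2$. We use three facts.

First, for $t\in I$ we have $b_t-a_{k_t^*,t}<2x$. By (2) and $x\ge\rho$, the best arm is drawn with probability at least $q$.

Second, within a piece the means are fixed and the $a_k$ do not increase. Hence $I$ is a union of at most $3M$ intervals. At least $|I|/(nL)-3M$ blocks of lane $n$ start in $I$, and at most $M$ of them meet foreseen change points. If $G$ of them are marked, then
$$|I|\le nL(G+4M).\tag{7}$$

Third, if $\sigma_n\le D$, an unforeseen change point met by a block of lane $n$ has lag less than $D$. So at most $s$ blocks of that lane meet one.

*Case A: some lane has $\sigma_n\le D$ and $nx^2\ge4h^2$.* Take the smallest such $n$. It exceeds $2$, so $nx^2<8h^2$. By Lemma 1, the copy of each marked block exits upward with conditional probability at least $q/2$.

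When this happens, the actual block meets an unforeseen change point, causes a reset, or is dropped. The phase has at most $2m$ epochs, so there are at most $s+2m$ such blocks. Statement (E3) gives $G\lesssim(m+s)/q$. By (7),
$$x|I|\lesssim\frac Mx+\frac{m+s}{qx}=\frac Mx+\frac{3(m+s)KT}C.$$
Since $M/x\le\sqrt{MT}$ and $mKT/C\le C$, this proves (6).

*Case B: there is no such lane.* Take the largest $n$ with $\sigma_n\le D$, which exists because $\sigma_2=2$. Then $n\ge D/(2L)$ and $nx^2<4h^2$. In particular,
$$x|I|\le xT\lesssim T/\sqrt D.\tag{8}$$

By Lemma 1, every block of this lane has $\mathbb E[vY^\circ\mid\text{past}]\ge-T^{-2}$. For a marked block, the best arm has $p_kv=q$, and the bound improves to
$$\mathbb E[vY^\circ\mid\text{past}]\ge\frac{qnx^2}{8h^2}-T^{-2}.$$

By (E4), the blocks that differ from their copies have total weight $\sum v\le2MKq+8L+s+2m$. Each of their scores differs by at most $h^2+1$. The final value of $Z_{n,x}$ exceeds the threshold in line 5 by at most $h^2$. With (E2), these facts give
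$$qnx^2G\lesssim mK+s+MKq+\sqrt{KqT/n}.$$
Insert this in (7), using $nx\lesssim1/x$, $1/(qx)=3KT/C$ and $n\gtrsim D$:
$$x|I|\lesssim\frac{MK}x+\frac{(mK+s)KT}C+\frac{KT}{\sqrt{CDx}}.$$

The first term is at most $\sqrt{MKT}$. Put $x_1=(K^2/(CD))^{1/3}$. If $x\ge x_1$, the last term is at most $Tx_1$. If $x<x_1$, then $x|I|\le Tx_1$ directly. Together with (8), this proves (6).

**Step 4: choice of $D$.** Put $u_d=N(d)KT/C$ and $\psi_d=\Psi_d(C,m)$. Let $D$ be the least $d$ with $\psi_d\le u_d$. Then
$$u_{D-1}+\psi_D\le2\max_d\min\{u_d,\psi_d\}.$$
If there is no such $d$, take $D=T$, for which $u_{T-1}+\psi_T\le2\psi_T\le2\sqrt T$. In both cases (5) and (6) give the theorem. ∎

### Tightness of the Regret Bound: Proof of Theorem 2

We first treat $D\ge2$.

**Step 1: parameters.** For a small absolute constant $c_0>0$, put
$$\Delta=c_0L^{-4}\min\Big\{\frac{BK}C,\ \Big(\frac{K^2}{CD}\Big)^{1/3},\ \frac1{\sqrt D}\Big\}.$$
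We must show that $C+\mathcal R=\Omega(\Delta T)$, so assume $\Delta T>68C$. Let $\theta=1/(48L)$ and
$$\tau_j=4^{J-j}D,\qquad z_j=\frac\theta{h\sqrt{\tau_j}}\qquad(0\le j\le J).$$
For small $c_0$ we can choose $J\ge0$ with $\Delta/2<z_0\le\Delta$. Then $z_0>34C/T$, so $J\le L$. Also put
$$n_0=\lceil16C/z_0\rceil\le17C/z_0\le T/2,\qquad f=\frac1{16K},\qquad V=8fz_0^2.$$

Arm 1 always pays $1/2+z_0/4$. Every other arm has a hidden state in $\{0,\pm z_0,\dots,\pm z_J\}$. The states $\pm z_j$ form **tier** $j$. An arm in state $z$ has Bernoulli rewards with mean $(1+z)/2$. Initially the states are independent, equal to each of $\pm z_0$ with probability $f$, and zero otherwise.

A state chosen after round $t$ takes effect in round $t+D$. A change point is booked only if the choice differs from the arm's previous one and $t+D\le T$. We distinguish the most recently **chosen** state from the **active** state, which governs the next round.

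Let $\mathbb P_1$ be the law of this game. Under $\mathbb P_0$ the states follow the same rules, given below, but arms $2,\dots,K$ pay fair coin flips. To the policy, $\mathbb P_0$ is a stationary environment.

Let the history $H_t$ consist of the policy's seed and the first $t$ actions and rewards. Write $y=2X-1$ for a centered reward. For an arm $k\ge2$, let $\Lambda_k$ be the product of $1+zy$ over its past pulls, where $z$ is the state that governed each pull. Define
$$w(z)=\mathbb E_0[\Lambda_k\mathbf 1\{\text{chosen state}=z\}\mid H_t],\qquad W_k=\sum_zw(z).$$
Weights of the active state are defined in the same way.

Each arm's transitions will use only its own state, the observed actions and rewards, and independent randomness. So under $\mathbb P_0$ the state paths are independent given $H_t$. Since $\prod_k\Lambda_k$ is the density of $\mathbb P_1$ with respect to $\mathbb P_0$, two things follow:

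- The history has likelihood ratio $\prod_kW_k$.
- Under $\mathbb P_1$, the states are independent given $H_t$, with laws $w/W_k$.

Call a history **regular** if the following have held after every round so far:

1. Arms $2,\dots,K$ have fewer than $n_0$ pulls in total.
2. Every run of $u$ consecutive pulls of one such arm has $|\sum y|\le h\sqrt u$.
3. $\sum_k(W_k-1)^2\le1/4$ and $\sum_k(W_k-1)\ge-1/2$.

On a regular history, $1/2\le W_k\le3/2$. The inequality $\ln(1+r)\ge r-r^2$ for $|r|\le1/2$ gives $\prod_kW_k\ge1/3$.

**Step 2: the cascade.** While the history is regular, an arm is **refreshed** whenever its pull count reaches a multiple of $D$. By then its previously chosen state has taken effect. The **rank** of the refresh is the least $j$ such that $\tau_j$ divides the count.

A refresh of rank $j$ replaces $w$ by the following weights $\nu$.

- Tiers below $j$ keep their weights, and tiers above $j$ are emptied.
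- If $j=0$, set $\nu(\pm z_0)=f$.
- If $j\ge1$, let $\alpha=\sum_{\text{tiers}<j}z\,w(z)$. Put weight $|\alpha|/z_j$ on the state of tier $j$ whose sign is opposite to $\alpha$, and zero on the other.
- State $0$ receives the rest of the total weight $W_k$.

Thus $\sum_zz\,\nu(z)=0$. Lemma 2 below shows that $\nu(0)\ge0$.

Choose a coupling $\Gamma$ of $w$ and $\nu$ that is diagonal on tiers below $j$ and has $\Gamma(0,0)=\min\{w(0),\nu(0)\}$. From state $z$, the environment chooses $z'$ with probability $\Gamma(z,z')/w(z)$. Regard the initial draw as a refresh of rank $0$, with a diagonal coupling and no delay.

**Lemma 2.** *On a regular history, every refresh is well defined and each arm $k\ge2$ satisfies the following.*

*(a) $\sum_zz^2w(z)\le V$ at all times, including just before and after a refresh.*

*(b) For every $j$, $\big|\sum_{\text{tiers}\le j}z\,w(z)\big|\le6hV\sqrt{\tau_j}$.*

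*(c) The weights of the active state put at least $f/2$ on $z_0$, and their first moment is at most $\varepsilon=9hV\sqrt D$ in absolute value.*

*Proof.* Use induction on time. Fix $j$, and let $\Gamma$ be the coupling at the latest refresh of rank at most $j$. There have been at most $\tau_j$ pulls since then. Later refreshes have neither moved nor created a state in tiers $0,\dots,j$. Hence, for $z'$ in those tiers,
$$w(z')=\sum_z\Gamma(z,z')\lambda(z,z'),\qquad\lambda(z,z')=\prod_{\text{first run}}(1+zy)\prod_{\text{second run}}(1+z'y).$$
The first run consists of the fewer than $D$ pulls made before that refresh took effect. The second consists of the later pulls.

By regularity, a run of length $u$ with $|z|h\sqrt u\le\theta$ satisfies
$$\Big|\sum\ln(1+zy)\Big|\le|z|h\sqrt u+z^2u\le2|z|h\sqrt u.$$
This applies to both runs, because $z_Jh\sqrt D=z_jh\sqrt{\tau_j}=\theta$. Therefore $|\ln\lambda|\le4\theta$, and
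$$0.9\le\lambda\le2,\qquad|\lambda-1|\le3h\sqrt{\tau_j}\,(|z|+|z'|).$$

Just after that refresh, tiers $0,\dots,j$ had first moment zero. Their first moment is now, in absolute value, at most
$$3h\sqrt{\tau_j}\sum_{z,z'}\Gamma(z,z')\,|z'|(|z|+|z'|)\le6hV\sqrt{\tau_j}.$$
Here we used Cauchy–Schwarz and the induction hypothesis (a) for both marginals of $\Gamma$. This proves (b).

A refresh of rank $0$ gives tier $0$ the second moment $2fz_0^2=V/4$. By (b), a refresh of rank $j\ge1$ gives tier $j$ the second moment
$$z_j|\alpha|\le6hVz_j\sqrt{\tau_{j-1}}=12\theta V.$$
Until a tier is next set or emptied, its weights grow by a factor of at most two. The total second moment is thus at most $2(V/4+12\theta VJ)\le V$, which proves (a). The nonzero states have total weight at most $V/z_0^2\le1/4<W_k$, so $\nu(0)\ge0$.

If the chosen state has taken effect, (c) follows from $\lambda\ge0.9$ and from (b) with $j=J$. Otherwise, the active weights are those from just before the last refresh, multiplied by a product over fewer than $D$ pulls. That product is at least $0.9$ and is within $3h\sqrt D|z|$ of one. The weight at $z_0$ is therefore at least $0.81f$, and the first moment has moved by at most $3hV\sqrt D$. ∎

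**Step 3: the changes are not noticed.** Under $\mathbb P_0$, each pull of an arm other than arm 1 costs $z_0/4$. By Markov's inequality, condition 1 fails with probability at most $1/4$. By Hoeffding's inequality, condition 2 fails with probability at most $2KT^2e^{-8L}\le1/8$.

A pull of arm $k$ changes $W_k$ by $y$ times the first moment of its active weights. Refreshes leave $W_k$ unchanged. Stop at the first irregular history, or at $T$. Up to this time the $W_k$ are $\mathbb P_0$-martingales. Together they make at most $n_0$ moves, one at a time, each of size at most $\varepsilon$.

Both $\sum_k(W_k-1)^2$ and $(\sum_k(W_k-1))^2$ therefore have expectation at most $n_0\varepsilon^2$ at the stopping time. Condition 3 fails at that time with probability at most
$$8n_0\varepsilon^2=O(L\,CDz_0^3/K^2)=O(c_0^3),$$
which is at most $1/8$ for small $c_0$. Hence $\mathbb P_0(H_T\text{ is regular})\ge1/2$.

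A regular $H_T$ contains at least $T/2$ pulls of arm 1. The likelihood ratio of a regular history is at least $1/3$, so
$$\sum_t\mathbb P_1(H_{t-1}\text{ is regular},\ A_t=1)\ge T/12.$$
Given such a history, Lemma 2(c) and conditional independence show that some arm has active state $z_0$ with probability at least $1-(1-f/3)^{K-1}\ge1/100$. Call a round **missed** if arm 1 is pulled while another arm has active state $z_0$. The expected number of missed rounds is at least $T/1200$, and each costs at least $z_0/4$.

**Step 4: the changes are few.** At a refresh of rank $j$, the off-diagonal mass of $\Gamma$ is at most the larger of the weights that $w$ and $\nu$ put on tiers $j,\dots,J$. By Lemma 2(a), this is at most $V/z_j^2$. So the refresh changes the state with conditional $\mathbb P_1$-probability at most $2V/z_j^2$.

There are at most $n_0/\tau_j$ refreshes of rank $j$ over all arms, apart from the initial draws. The expected number of change points is thus at most
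$$\sum_{j=0}^J\frac{2n_0V}{\tau_jz_j^2}=\frac{2(J+1)n_0Vh^2}{\theta^2}=O(L^4Cz_0/K)=O(c_0B).$$
For small $c_0$ this is at most $B/2400$.

Now let the environment stop booking after its $B$th change point. This alters the game with probability at most $1/2400$, so at least $T/2400$ missed rounds remain in expectation. The regret is at least $z_0T/9600=\Omega(\Delta T)$, as required.

**The boundary case $D=1$.** No cascade is needed here, and the bound has the same form as those of [7, 8]. Let arm 1 pay $3/4$ and the others pay fair coin flips. Some arm $k\ge2$ is pulled at most $8C/K$ times in expectation.

Put $g=\min\{1,BK/(32C)\}$. Draw the mean of arm $k$ at the start and again after each of its pulls. It is $0$ or $1$ with probability $g/2$ each, and $1/2$ otherwise. The observations have exactly their stationary law. A redraw changes the mean only if the old or the new value is $0$ or $1$. So the expected number of changes is at most $16gC/K\le B/2$.

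Fix a round $t$. With probability at least $1/2$, the draws before the current one made fewer than $B$ changes. On this event, a cap of $B$ changes has had no effect through round $t$. The current draw is independent of $A_t$ and the earlier draws. With probability $g/2$ it is $0$ when $A_t=k$, or $1$ when $A_t\ne k$, and the round then costs at least $1/4$. Hence the capped environment forces $\mathcal R\ge gT/16$. ∎

## CONCLUSION

For rewards in $[0,1]$, and up to polylogarithmic factors, regret $\sqrt{MKT}$ without knowledge of $M$ survives reactive change points exactly when their minimum lag is at least $T/K$. Corollary 2.1 gives the loss at every shorter lag $D\ge2$, and Corollary 2.2 treats arbitrary mixtures of lags.

The logarithmic factors have not been optimized. For growing $K$, we do not know whether the extra term in Corollary 2.2(c) can be removed. Finally, regret here compares the policy with the best arm along the path that actually occurred. It does not measure the value of steering users toward other preferences.
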